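\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand\R{\mathbb R}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cF{\mathcal F}
\newcommand\cP{\mathcal P}
\newcommand\cR{\mathcal R}
\newcommand\cX{\mathcal X}
\newcommand\cZ{\mathcal Z}
\newcommand\eps{\varepsilon}
\DeclareMathOperator\Reg{Reg}
\DeclareMathOperator\vol{vol}
\DeclareMathOperator\aff{aff}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator*\argmin{arg\,min}

\title{Model-free learning in subanalytic Stackelberg games with discontinuous and inexact responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a repeated two-player Stackelberg game in which the leader knows only its own convex action set and the range of its cost. The action sets are compact, the costs are continuous, and all of them are subanalytic, which includes real-analytic costs. The follower's ties are either immaterial for almost every leader's action or broken by a subanalytic rule. The follower's response may be discontinuous and the leader's problem nonconvex. We construct a single randomized algorithm whose regret with respect to the global Stackelberg cost is almost surely $O(\log\log T)$ in every such game. If the responses and observations have adversarial errors of unknown size $\eps$, the same algorithm has regret $O(\log\log T+\eps^\gamma T)$ for some $\gamma>0$. The constants and $\gamma$ necessarily depend on the game. The rate $\log\log T$ is optimal already for a link-flooding attack on two links. Analyticity cannot be weakened to infinite differentiability, which allows regret of order $T/\log T$.
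\end{abstract}

\section{Introduction}
The operator of an engineered system often has to commit to a decision before a self-interested opponent reacts. A router, for instance, distributes its traffic before an attacker chooses which links to flood. Stackelberg games \cite{BO} describe this order of play. The operator (the \emph{leader}) seldom knows the objective of the opponent (the \emph{follower}), so it has to learn from repeated play and pay for each experiment.

Yang, Poovendran, and Hespanha \cite{YPH} approached this problem for continuous action sets with tools from adaptive control. They assume that the follower's strategy belongs to a known smooth family that is affine in an unknown parameter. They prove that the prediction error becomes small in finite time, also under a bounded model mismatch, and that the leader approaches stationarity for its \emph{predicted} cost. Their network example asks for more. There the attacker's response jumps, the best cost may be attainable only in the limit from one side of a jump, and with three links the mismatch threshold is at least one. This leads to the question of this paper: \emph{what does it cost to learn the true global optimum when the response is discontinuous, no model of it is available, and it is only approximately a best response?}

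Existing answers rely on special structure. In finite games and security games, the best-response regions can be learned from queries \cite{LCM,BHP,PSTZ,BBCMG}, and security games admit regret of logarithmic order \cite{HLNW}. Regret of order $\log\log T$ was discovered for posted prices by Kleinberg and Leighton \cite{KL}. It has been extended to linear contextual pricing \cite{PS} and to persuading a receiver with two actions \cite{LL}. Methods for continuous games assume a kernel model of the response \cite{SBKK}, or smoothness, and in the smooth case they need convexity for global optimality \cite{LH,MCSRM,RWKBS}. Exponential rates in black-box global optimization are known when the near-optimality dimension vanishes \cite{BGV}. In the worst case over a class of games, learning can be very slow even for linear models \cite{ZZJJ}. Definability assumptions like ours are established in optimization \cite{Ioffe} and were recently applied to strategic classification \cite{FMNRS}. We know of no published subpolynomial regret bound that covers all games with polynomial costs.

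In this paper, we show that every subanalytic game, under a mild condition on ties, can be learned at the same asymptotic rate as a single posted price. No finite-dimensional model covers this class. The nearly optimal actions may form a thin curved horn with transcendental walls, outside of which the cost jumps. Our main idea is that these walls need not be learned. We prove that one can inscribe in the horn a configuration of finitely many points that is fixed by a nonsingular system of equations and slides to the optimum along an analytic curve. The residuals of the equations can be measured by cost comparisons. The leader can thus square its bound on the optimality gap at the price of a bounded number of bad rounds.

The algorithm is described in Section~\ref{sec:alg}. It combines this construction with three known ideas: the one-sided search of \cite{KL}, predictor--corrector continuation \cite{AG}, and switching through a list of candidates until one is no longer falsified \cite{Mar,FB,ST}. In Section~\ref{sec:conv}, we prove the almost sure bound $O(\log\log T)$, which needs no excitation condition. In Section~\ref{sec:mis}, we prove the bound $O(\log\log T+\eps^\gamma T)$ for an unknown adversarial mismatch $\eps$. Unlike the bounds for finite games cited above, ours have game-dependent constants that we do not estimate, and we make no claim of computational efficiency.

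In Section~\ref{sec:ex}, we apply the results to link-flooding attacks and prove a matching lower bound. We also determine the o-minimal structures in which every positive regret exponent is achievable: they are exactly the polynomially bounded ones. Section~\ref{sec:end} lists open questions.

\emph{Notations:} We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $e_i$ for coordinate vectors, and $\log$ for the natural logarithm. Balls are closed. The terms ``null'' and ``almost every'' refer to Lebesgue measure, and $\R^0$ is a point of measure one.

\section{Problem formulation}
The leader's action set $\cR\subset\R^n$, $n\ge1$, is compact and convex. Passing to its affine hull, we take it to have nonempty interior. The follower's action set $\cA$ is a nonempty compact subset of a Euclidean space. The leader's cost $J:\cR\times\cA\to[0,1]$ and the follower's cost $H:\cA\times\cR\to\R$ are continuous. The leader knows only $\cR$ and the normalization of $J$.

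\begin{dfn}[Stackelberg cost \cite{BO}]
With $\beta(r):=\argmin_{a\in\cA}H(a,r)$, the \emph{Stackelberg cost} is
\[
J^*:=\inf_{r\in\cR}\max_{a\in\beta(r)}J(r,a).
\]
\end{dfn}

We call a set or function \emph{definable} if it is globally subanalytic. This means that it can be described by a first-order formula built from polynomial inequalities and from real-analytic functions restricted to compact boxes inside their domains. Appendix~\ref{apx:omin} collects the facts that we use.

\begin{ass}[Regularity]\label{ass:reg}
The sets $\cR,\cA$ and the functions $J,H$ are definable.
\end{ass}

This holds, for example, if the action sets are polytopes and the costs are obtained by sums, products, minima, and maxima from functions analytic near their domain. The next assumption specifies the responses available to a follower with mismatch $\eps\in[0,1]$.

\begin{ass}[Responses]\label{ass:res}
The sets $\beta_\eps(r)$ are given in one of two ways:
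\begin{enumerate}
\item[(a)] $\beta_\eps(r)=\{a\in\cA:H(a,r)\le\min H(\cdot,r)+\eps\}$, and $J(r,\cdot)$ is constant on $\beta(r)$ for almost every $r$;
\item[(b)] $\beta_\eps(r)=\{a\in\cA:\|a-f(r)\|\le\eps\}$, where $f$ is definable and $f(r)\in\beta(r)$ for all $r$.
\end{enumerate}
\end{ass}

Case (a) describes a boundedly rational follower, whose action near a jump may be far from every best response. Case (b) is the form of mismatch in \cite{YPH}, except that $f$ is unknown and may be discontinuous. Under Assumption~\ref{ass:reg}, lexicographic tie-breaking always gives a definable $f$.

In round $k$ of an \emph{$\eps$-play}, the leader selects $r_k\in\cR$, the follower selects any $a_k\in\beta_\eps(r_k)$, and the leader observes any number within $\eps$ of $J(r_k,a_k)$. The responses and observations may be chosen by an adversary who knows all of the leader's random numbers. The \emph{regret} is
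\[
\Reg(T):=\sum_{k=1}^T\max\{J(r_k,a_k)-J^*,\,0\}.
\]

\section{Estimation and optimization}\label{sec:alg}
The leader extracts one bit from each round. A \emph{test} is a pair $(y,r)\in\R\times\R^n$, and $y$ is its \emph{level}. To make the test, the leader plays $r$. The test \emph{passes} if the observed cost is at most $y$ and \emph{fails} otherwise. If $r\notin\cR$, the leader plays a fixed $r_0\in\cR$ and declares a failure. In an $\eps$-play, a passed test costs at most $y+\eps$, and any round adds at most $1$ to the regret.

The adversary can influence only the tests in
\[
\cX_\eps:=\Big\{(y,r):r\in\cR,\ \min_{a\in\beta_\eps(r)}J(r,a)-\eps\le y\le\max_{a\in\beta_\eps(r)}J(r,a)+\eps\Big\}.
\]
Any other test has the same outcome in all $\eps$-plays, including all $0$-plays. The set $\cX_0$ is null by Assumption~\ref{ass:res}. Let $\cP$ and $\cF$ be the interiors of the sets of tests outside $\cX_0$ that pass and fail, respectively, in a $0$-play. Their common complement $\cZ\supset\cX_0$ is closed, definable, and null. Raising the level of a test in $\cP$ keeps it in $\cP$. Moreover,
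\begin{equation}\label{eq:ystar}
0\le y^*:=\inf\{y:(y,r)\in\cP\}\le J^*.
\end{equation}
Indeed, $r\mapsto\max_{a\in\beta(r)}J(r,a)$ is upper semicontinuous because $\beta$ has a compact graph. For every $\delta>0$ it is therefore below $J^*+\delta$ on some open subset of $\cR$.

\subsection{Frames}
A \emph{rational box} $\cB\subset\R^n$ is a product of rational points and bounded open intervals with rational ends. A \emph{chart} is such a box, of dimension $d\ge0$, together with coordinates $z_1,\dots,z_d$ obtained from its $d$ free coordinates by an invertible rational linear map. With $z_0:=y$, we identify $\R\times\aff\cB$ with $\R^{1+d}$ and consider its open subsets
\[
U:=\cP\cap(\R\times\cB),\qquad
V:=\big(\cF\cap(\R\times\cB)\big)\cup\big(\R\times(\aff\cB\setminus\overline\cB)\big).
\]
For $w\in\R^j$ with $0\le j\le d$, let $U(w):=\{z\in U:(z_0,\dots,z_{j-1})=w\}$. If this set is nonempty, let $b^0(w)$ and $b^1(w)$ be the infimum and supremum of $z_j$ on it.

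Consider the binary tree of words $\nu$ over $\{0,1\}$ of length at most $d$. It has $M:=2^{d+1}-1$ nodes. Words of length $d$ are \emph{leaves}, and the others are \emph{inner nodes}. A \emph{frame} is a vector $\xi=(\xi_\nu)\in\R^M$. Reading its entries from the root $\emptyset$ to a leaf $\nu$ gives a point $(w_\nu,\xi_\nu)\in\R^d\times\R$ of level $\xi_\emptyset$. Let $\sigma$ be the last letter of the leaf, with $\sigma:=0$ if $d=0$, and set
\[
z_\nu(\xi,s):=\big(w_\nu,\ \xi_\nu+(-1)^\sigma s\big),\qquad s\in\R.
\]
When $U(w_\nu)\ne\emptyset$ for all leaves, define $\Psi(\xi)\in\R^M$ by
\[
\Psi_\nu(\xi):=\begin{cases}\xi_{\nu1}-\xi_{\nu0}&\text{if $\nu$ is an inner node};\\
(-1)^\sigma\big(\xi_\nu-b^\sigma(w_\nu)\big)&\text{if $\nu$ is a leaf}.\end{cases}
\]
The inner components are known to the leader. The leaf components are the unknown depths of the $2^d$ points behind the walls of $U$. The leader tries to solve
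\begin{equation}\label{eq:frame}
\Psi(\xi)=u(t),\qquad u_\nu(t):=\begin{cases}t^{n_\nu}&\text{if $\nu$ is an inner node};\\0&\text{if $\nu$ is a leaf},\end{cases}
\end{equation}
for a \emph{scale} $t$ that decreases to zero. For $d=1$, this asks for the level at which a sublevel set has a prescribed width. For $d=2$, it asks for an inscribed trapezoid with prescribed height and bases.

A \emph{seed} consists of a chart, positive integers $n_\nu$, integers $q,Q\ge2$, a rational initial scale $t_0\in(0,1/2]$, and a rational initial frame. It determines the integers
\begin{equation}\label{eq:const}
K:=2q+2,\quad p:=2K,\quad L:=(K+2)p+q+2K+1,\quad S:=2^dL\big(M+1+(p+1)L\big).
\end{equation}
There are countably many seeds, and we fix an enumeration $j=1,2,\dots$ of them.

\subsection{Residual estimation}
Fix a seed and a scale $t$. To \emph{query} a point $z\in\R^{1+d}$, the leader writes it as $(y,r)$. If $r\notin\cB$, it plays $r_0$ and declares a failure. Otherwise it adds a uniform random vector from $[-t^Q,t^Q]^{1+n}$ to $(y,r)$ and makes the resulting test. All random draws are independent.

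To estimate a leaf component $\Psi_\nu(\zeta)$ at a frame $\zeta$, the leader starts from the interval $[-t^q,t^q]$ and performs $L$ \emph{sweeps}. A sweep cuts the current interval into $\lceil1/t\rceil$ equal parts. It queries $z_\nu(\zeta,s)$ at the interior division points $s$, in decreasing order, until a query fails. The new interval is the part whose lower end failed, or the lowest part if nothing failed. The estimate $\hat\Psi_\nu(\zeta)$ is minus the upper end of the final interval. For inner nodes, $\hat\Psi_\nu(\zeta):=\zeta_{\nu1}-\zeta_{\nu0}$. Each sweep has at most $1/t$ queries and at most one failure.

\subsection{Cost minimization}\label{ssec:upd}
The \emph{update} of a pair $(t,\hat\xi)$ has three parts. First, the leader forms the matrix $D$ with columns
\[
t^{-K}\big(\hat\Psi(\hat\xi+t^Ke_\nu)-\hat\Psi(\hat\xi)\big).
\]
Second, for each $s_i:=t-it^{K+2}$, $i=0,\dots,p$, it obtains a frame $\zeta_i$ by starting at $\hat\xi$ and applying $L$ times the correction
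\begin{equation}\label{eq:newton}
\zeta\leftarrow\zeta-D^{-1}\big(\hat\Psi(\zeta)-u(s_i)\big).
\end{equation}
Finally, it extrapolates to the next scale:
\begin{equation}\label{eq:pred}
t^+:=t^2,\qquad\hat\xi^+:=\sum_{i=0}^p\zeta_i\prod_{l\ne i}\frac{t^+-s_l}{s_i-s_l}.
\end{equation}
An update uses at most $S$ sweeps, regardless of $t$.

\subsection{Switching logic}
The leader keeps a \emph{memory} of tests, shared by all seeds. Initially it contains $(2,r_0)$, which never fails. To \emph{hold} for one round is to repeat the oldest stored test of lowest level, without new randomization, and to delete it if it fails.

The seeds are tried in order. On turning to seed $j$, the leader first holds for $4^jS_j^2$ rounds, where $S_j$ is the value of $S$ for that seed. It then repeats the following \emph{stage}, beginning with the seed's initial pair $(t,\hat\xi)$:
\begin{enumerate}
\item Make a \emph{probe}, that is, a uniformly random test in $[0,2]\times\cR$. Store it if it passes.
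\item Discard the seed if the lowest stored level is below the value of $\hat\xi_\emptyset-t$ in this stage or in any earlier stage of this seed.
\item Query $z_\nu(\hat\xi,t^q)$ for the first leaf $\nu$. If the query fails, discard the seed. Otherwise store the test just made, called the \emph{anchor} of the stage, and hold for $\lceil1/t\rceil$ rounds.
\item Update $(t,\hat\xi)$.
\end{enumerate}
The seed is also discarded if $D$ is singular, or if a query is about to make a test of level above $\hat\xi_\emptyset+t$. After a discard, the leader turns to the next seed at once.

Stage $i\ge0$ of a seed has scale $t_i=t_0^{2^i}$, and if completed it lasts at least $1/t_i\ge2^{2^i}$ rounds. Hence, in any play,
\begin{equation}\label{eq:count}
\text{each seed begins at most $2+\log_2\log_2T$ stages by round $T\ge3$.}
\end{equation}

\section{Convergence analysis}\label{sec:conv}
Our first main result concerns exact responses and observations.

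\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:res} hold, and let the leader use the algorithm of Section~\ref{sec:alg}. There are a constant $C$, depending only on the game and the response sets, and an almost surely finite random time $T_0$ such that every $0$-play satisfies
\[
\Reg(T)\le T_0+C\log\log T\qquad\forall T\ge3.
\]
\end{thm}

The geometric part of the proof is the following result. It shows that some chart and exponents make \eqref{eq:frame} solvable, with conditioning polynomial in $1/t$, however singular $\cP$ is at its lowest level.

\begin{prop}\label{prop:curve}
Under Assumptions~\ref{ass:reg} and~\ref{ass:res}, there are a chart, positive integers $n_\nu$, an integer $q\ge2$, and a bounded definable curve $\xi(t)$, analytic at $t=0$, with the following properties for all small $t>0$:
\begin{enumerate}
\item $\Psi(\xi(t))=u(t)$ and $\xi_\emptyset(t)\le y^*+t^2$.
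\item On the ball $\|\zeta-\xi(t)\|\le t^q$, the map $\Psi$ is defined and $C^2$, and its Jacobian $\nabla\Psi$ is $t^{-q}$-Lipschitz with norm at most $t^{-q}$. Also, $\|\nabla\Psi(\xi(t))^{-1}\|\le t^{-q}$.
\item For $\zeta$ in this ball, a leaf $\nu$, and $|s|\le t^q$, the point $z_\nu(\zeta,s)$ lies in $U$ if $\Psi_\nu(\zeta)+s>0$, and in $V$ if $\Psi_\nu(\zeta)+s<0$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{apx:curve}.
\end{proof}

The \emph{nominal run} is the run of the algorithm in which a test passes exactly when it belongs to $\cP$. It depends only on the leader's random numbers. Every newly drawn test has a density conditional on the past, so almost surely none lies in $\cZ$. On this event, every $0$-play has the same tests and outcomes as the nominal run.

\begin{lem}\label{lem:good}
There is an index $j^*$, independent of the random numbers, such that seed $j^*$ is never discarded in the nominal run.
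\end{lem}
\begin{proof}
Take the chart, the $n_\nu$, and $q$ from Proposition~\ref{prop:curve}. Throughout the proof, $t$ is small and the implied constants do not depend on $t$.

First, we select $Q$. The points $z_\nu(\zeta,s)$ in item~3) with $|\Psi_\nu(\zeta)+s|\ge t^L$ form a compact subset of $U\cup V$. Since $U$ and the two parts of $V$ are disjoint open sets, those of these points that lie in $\R\times\cB$ form a compact subset of $\cP\cup\cF$. Its distance from $\cZ$ is positive and definable in $t$, so it exceeds $t^Q$ for some integer $Q\ge2$. With this $Q$, a query of $z_\nu(\zeta,s)$
\begin{equation}\label{eq:margin}
\text{passes if }\Psi_\nu(\zeta)+s\ge t^L,\qquad\text{and fails if }\Psi_\nu(\zeta)+s\le-t^L.
\end{equation}

Second, we show that the update preserves the inequality
\begin{equation}\label{eq:inv}
\|\hat\xi-\xi(t)\|\le t^K.
\end{equation}
Let $\mathcal D$ be the ball of radius $3t^K$ about $\xi(t)$. For $\zeta\in\mathcal D$ and a leaf $\nu$, we have $|\Psi_\nu(\zeta)|\le3t^{q+2}$. By \eqref{eq:margin}, each interval $[s^-,s^+]$ in the estimation satisfies $\Psi_\nu(\zeta)+s^+>-t^L$ and $\Psi_\nu(\zeta)+s^-<t^L$. The final interval has length at most $t^L$. Thus
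\[
\|\hat\Psi(\zeta)-\Psi(\zeta)\|\le2t^L\qquad\forall\zeta\in\mathcal D.
\]
Consequently, $\|D-\nabla\Psi(\zeta)\|=O(t^{K-q}+t^{L-K})=O(t^{q+2})$ on $\mathcal D$. Hence $D$ is invertible, $\|D^{-1}\|\le2t^{-q}$, and $\|I-D^{-1}\nabla\Psi(\zeta)\|\le t$ on $\mathcal D$.

As $\|\xi'(t)\|\le1/t$, we have $\|\xi(s_i)-\xi(t)\|\le t^K$. So the error $e:=\|\zeta-\xi(s_i)\|$ in \eqref{eq:newton} starts at no more than $2t^K$. Since $u(s_i)=\Psi(\xi(s_i))$ and $\mathcal D$ is convex, one correction replaces $e$ by at most $te+4t^{L-q}$. The iterates therefore stay in $\mathcal D$, and
\[
\|\zeta_i-\xi(s_i)\|=O(t^{L-q}).
\]
Each product in \eqref{eq:pred} has absolute value at most $t^{-(K+2)p}$, and all $s_i$ lie in $[t^+,t]$. The remainder formula for Lagrange interpolation and \eqref{eq:const} give
\begin{equation}\label{eq:extra}
\|\hat\xi^+-\xi(t^+)\|\le O(t^{2K+1})+(t-t^+)^{p+1}\max_{[t^+,t]}\|\xi^{(p+1)}\|.
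\end{equation}
Because $\xi$ is analytic at $0$ and $p=2K$, the right-hand side is $O(t^{2K+1})$. It is thus at most $t^{2K}=(t^+)^K$.

Finally, \eqref{eq:inv} excludes the other causes of a discard. Stored levels are at least $y^*$, whereas $\hat\xi_\emptyset-t\le y^*+t^2+t^K-t\le y^*$. The query in step~3) passes by \eqref{eq:margin}. Every query has level at most $\hat\xi_\emptyset+4t^K+t^q+t^Q\le\hat\xi_\emptyset+t$. We complete the seed with a small rational $t_0$ and a rational frame satisfying \eqref{eq:inv} at $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good}, the nominal run settles on a final seed $j\le j^*$. Let $T_0$ be the number of rounds before its first stage. This seed need not be seed $j^*$, and we use only the fact that it survives.

For every $\delta>0$, a probe has a fixed positive probability of landing in $\cP$ at a level below $y^*+\delta$. Hence the lowest stored level tends to $y^*$ almost surely. Step~2) never discards the final seed, so $\hat\xi_\emptyset\le y^*+t$ in \emph{every} one of its stages. All tests made by queries in such a stage have level at most $y^*+2t$. The same holds for its holds, since the anchor has just been stored.

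Apart from the probe, the stage has at most $1+\lceil1/t\rceil+S/t\le(S+2)/t$ rounds, of which at most $S$ are failures. By \eqref{eq:ystar}, it adds at most $1+S+2(S+2)=3S+5$ to the regret. Now \eqref{eq:count} yields
\begin{equation}\label{eq:nominal}
\Reg(T)\le T_0+\Big(5+3\max_{j\le j^*}S_j\Big)(2+\log_2\log_2T).\qedhere
\end{equation}
\end{proof}

\begin{rmk}\label{rmk:needle}
No sublinear bound is uniform over games, even polynomial ones of fixed degree. Take $\cR=\cA=[0,1]$, $J=1-a$, and $H=a\big((r-\theta)^2-\rho^2\big)$ with $\rho>0$ and $\theta$ uniform on $[0,1]$. Then $J^*=0$, but every algorithm has $\Reg(T)=T$ with probability at least $1-2\rho T$.
\end{rmk}

\section{Model mismatch}\label{sec:mis}
High-order extrapolation is sensitive to errors, and an adversary could try to mislead the switching logic. Nevertheless, the algorithm tolerates a mismatch without any modification and without knowing its size.

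\begin{thm}\label{thm:mis}
Let Assumptions~\ref{ass:reg} and~\ref{ass:res} hold, and let the leader use the algorithm of Section~\ref{sec:alg}. There are an exponent $\gamma>0$, depending only on the game and the response sets, and an almost surely finite random constant $C'$ such that, simultaneously for all $\eps\in[0,1]$ and all $\eps$-plays,
\[
\Reg(T)\le C'\big(\log\log T+\eps^\gamma T\big)\qquad\forall T\ge3.
\]
\end{thm}

The reason is that a mismatch near a jump, although large in the supremum norm, affects only a small volume of tests.

\begin{lem}\label{lem:vol}
There is an $\alpha>0$ such that $\vol\cX_\eps=O(\eps^\alpha)$.
\end{lem}
\begin{proof}
See Appendix~\ref{apx:vol}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
First, we show that an $\eps$-play follows the nominal run down to a scale that is a power of $\eps$. Choose $G\ge1$ with $G\alpha\ge Q(n+1)+2$ for the values of $Q$ in the first $j^*$ seeds. A stage of scale $t$ of one of these seeds draws $O(1/t)$ new tests, each with conditional density $O(t^{-Q(n+1)})$. By Lemma~\ref{lem:vol}, the probability that the nominal run reaches this stage and draws a test in $\cX_{t^G}$ during it is $O(t)$.

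The scales of these finitely many seeds are summable. By the Borel--Cantelli lemma, there is almost surely an $i_0$ such that, for every $i\ge i_0$, the new tests in stage $i$ of the final seed avoid $\cX_{t_i^G}$. The finitely many tests drawn before stage $i_0$ avoid $\cX_{\eps_0}$ for some random $\eps_0\in(0,t_{i_0}^G]$, because $\bigcap_{\eps>0}\cX_\eps=\cX_0\subset\cZ$.

For $\eps>\eps_0$, the result follows from $\Reg(T)\le T$ by enlarging $C'$. The case $\eps=0$ is Theorem~\ref{thm:main}. For $0<\eps\le\eps_0$, let $i$ be the last index with $t_i^G\ge\eps$, and put $\tau:=t_i$. Then $\tau^2\le t_{i+1}<\eps^{1/G}$. No test drawn up to the end of stage $i$ lies in $\cX_\eps$. By induction on the round, every $\eps$-play coincides with the nominal run until then. Its regret over those rounds up to $T$ is at most the right-hand side of \eqref{eq:nominal} plus $\eps T$.

Second, we bound the regret after stage $i$, where the play may differ arbitrarily from the nominal run. Here $T\ge1/\tau$. The anchor of stage $i$ lies outside $\cX_\eps$, so it is never deleted. The lowest stored level is therefore at most $y^*+2\tau$ from then on, and so is the level of every hold. By step~2) and the restriction on query levels, the queries of a later stage of scale $t$ have levels at most $y^*+2\tau+2t$.

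Charge $2\tau+\eps$ to every round. The remaining regret attributable to a stage of seed $j$ consists of at most
\begin{itemize}
\item $S_j+2$ for the probe and the failed queries;
\item $2t(1+S_j/t)\le2S_j+1$ for the passed queries;
\item $2$ for holds that later fail on the tests stored in this stage, since a failed test is deleted.
\end{itemize}
The sum is at most $8S_j$. If seed $j$ has begun a stage by round $T$, its initial hold implies $S_j\le2^{-j}\sqrt T$. Summing over all stages of all seeds with \eqref{eq:count}, the remaining regret is at most
\begin{equation}\label{eq:rest}
8\sqrt T\,(2+\log_2\log_2T)=O(T^{3/4})=O(\tau^{1/4}T).
\end{equation}
As $\tau\le\eps^{1/(2G)}$, the theorem holds with $\gamma:=1/(8G)$.
\end{proof}

\begin{rmk}
The exponent must depend on the game. If $\cA=[0,1]$, $J=a$, and $H=a^m$, then $J^*=0$, and a follower as in Assumption~\ref{ass:res}(a) can impose the regret $\eps^{1/m}T$.
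\end{rmk}

\section{Network example and lower bounds}\label{sec:ex}
In a link-flooding game, a router selects a flow $r$ and an attacker selects a flooding pattern $a$, each from a polytope. The costs are functions of the delivered traffic. Assumption~\ref{ass:reg} holds for any topology if the delivered traffic is continuous and piecewise linear in $(r,a)$, or follows analytic loss curves, and the players' valuations are analytic. Subject to Assumption~\ref{ass:res}, Theorems~\ref{thm:main} and~\ref{thm:mis} then apply with no knowledge of the attacker's budget, valuations, or reach.

In particular, they apply to the two- and three-link games of \cite{YPH}. In those games $\cA$ is a simplex and $H(\cdot,r)$ is concave, with distinct values at the vertices for almost every $r$. The best response is then unique, so Assumption~\ref{ass:res}(a) holds.

The lower bounds below concern $0$-plays. They allow any measurable randomized algorithm that knows the game up to a scalar $\theta$ and observes the follower's actions. By Fubini's theorem, it suffices to prove them for deterministic algorithms.

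\subsection{Network with two parallel links}
Two links have unit capacity. The router sends $(r,1-r)$ and the attacker sends $(a,1-a)$, with $r,a\in[0,1]$. The delivered traffic is $v_1=\min\{r,1-a\}$ and $v_2=\min\{1-r,a\}$, and
\begin{equation}\label{eq:two}
J=1-v_1-v_2,\qquad H=(1-\theta)v_1+\theta v_2,\qquad\theta\in(0,1/3].
\end{equation}
Up to normalization, $\theta=1/4$ is the non-zero-sum two-link game of \cite{YPH}. The leader pays $r$ if $r>\theta$ and $1-r$ if $r<\theta$, and $J^*=\theta$. This is a posted-price problem, for which \cite{KL} gives a worst-case lower bound at each horizon. To match Theorem~\ref{thm:main}, we need a bound for a fixed game.

\begin{thm}\label{thm:low}
For every algorithm and almost every $\theta$ in \eqref{eq:two}, almost surely
\[
\liminf_{T\to\infty}\frac{\Reg(T)}{\log\log T}\ge\kappa:=\frac1{3\log5}.
\]
\end{thm}
\begin{proof}
Call round $k$ \emph{bad} if $r_k<\theta$. A bad round adds at least $1/3$ to the regret. After excluding countably many $\theta$, we have $r_k\ne\theta$ for all $k$, and the earlier bad rounds determine $r_k$.

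For a finite set $E$ of positive integers, let $\pi(E):=\prod_{k\in E}(k+1)$. For $i\ge0$ and $N:=2^i\pi(E)^4$, consider the $\theta$ for which $E$ is the set of bad rounds up to $N$ and $\Reg(N)\le\sqrt N$. The actions up to $N$ are the same for all these $\theta$, and at least $N/2$ rounds are not bad. The least action in those rounds lies in $(\theta,\theta+2/\sqrt N]$. These $\theta$ thus have measure at most $2^{1-i/2}\pi(E)^{-2}$.

This bound is summable over $(E,i)$, because $\sum_E\pi(E)^{-2}=\prod_{k\ge1}(1+(k+1)^{-2})<\infty$. So almost every $\theta$ belongs to only finitely many of these sets. Fix such a $\theta$, and let $\pi_T$ be the value of $\pi$ on the bad rounds up to $T$. If $T\ge\pi_T^4$, some $N=2^i\pi_T^4$ lies in $(T/2,T]$, and no bad round lies in $(N,T]$. Hence, for all large $T$,
\begin{equation}\label{eq:alt}
T<\pi_T^4\qquad\text{or}\qquad\Reg(T)>\sqrt{T/2}.
\end{equation}

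We claim that $\Reg(T)\ge\kappa\log\log(3\pi_T)-C$ for a constant $C$, and argue by induction on large $T$. Only a bad round $T+1$ changes the right-hand side. If $T<\pi_T^4$, then $3\pi_{T+1}\le(3\pi_T)^5$, so the right-hand side grows by at most $1/3$. Otherwise $\pi_{T+1}\le(T+2)^2$, and the claim at $T+1$ follows from \eqref{eq:alt} directly. The claim and \eqref{eq:alt} together give the theorem.
\end{proof}

\subsection{Beyond subanalytic costs}
Subanalytic sets are one example of an o-minimal structure on the real field. Such a structure is \emph{polynomially bounded} if each of its functions $\R\to\R$ is $O(x^m)$ at $+\infty$ for some $m$. Miller \cite{Miller} proved that every other o-minimal structure on the real field defines the exponential function. For learning, this alternative has the following consequence.

\begin{thm}\label{thm:dich}
Let ``definable'' in Assumptions~\ref{ass:reg} and~\ref{ass:res} refer to an arbitrary o-minimal structure on the real field.
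\begin{enumerate}
\item If the structure is polynomially bounded, then for every $\eta\in(0,1/4]$ there is an algorithm, depending only on $\cR$ and $\eta$, for which Theorems~\ref{thm:main} and~\ref{thm:mis} hold with $T^\eta$ in place of $\log\log T$. The constants and $\gamma$ may depend on $\eta$.
\item Otherwise, there is a family of games indexed by $\theta\in[0,1]$, with $C^\infty$ costs and satisfying both assumptions, such that for every algorithm and almost every $\theta$, a $0$-play has $\liminf_{T\to\infty}\Reg(T)(\log T)/T\ge1$ almost surely.
\end{enumerate}
\end{thm}
\begin{proof}
For item~1), use only seeds with $t_0^\eta\le1/2$, take $p:=\lceil(2K+1)/\eta\rceil$ in \eqref{eq:const}, and take $t^+:=t-t^{1+\eta}$ in \eqref{eq:pred}. Then $t^+\ge t/2\ge t^2$. The appendices prove Lemma~\ref{lem:vol} and Proposition~\ref{prop:curve}, except for analyticity, in every polynomially bounded structure. By fact (F4) in Appendix~\ref{apx:omin}, we still have $\|\xi'(t)\|\le1/t$, and the last term in \eqref{eq:extra} is $O(t^{\eta(p+1)})=O(t^{2K+1})$. So Lemma~\ref{lem:good} remains valid.

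Next, $(t^+)^{-\eta}\ge t^{-\eta}+\eta$, which gives $t_i\le(\eta i)^{-1/\eta}$. The scales are therefore summable, and \eqref{eq:count} holds with the bound $2+T^\eta/\eta$. With this bound in \eqref{eq:nominal} and \eqref{eq:rest}, both proofs go through, since $\eta\le1/4$.

For item~2), let $\psi(s):=\exp(-\exp(1/s))$ for $s>0$ and $\psi(0):=0$. This function is $C^\infty$, and it is definable by \cite{Miller}. On $\cR=[0,1]^2$ and $\cA=[0,1]$, with $r=(x,s)$, set
\[
J=1-a+as,\qquad H=a\big((x-\theta)^2-\psi(s)^2\big).
\]
Ties occur on a null set, and $J^*=0$. Let the follower play $a=1$ if $|x-\theta|<\psi(s)$ and $a=0$ otherwise. A deterministic algorithm has at most $2^{k-1}$ possible actions in round $k$. For $k\ge3$, a cost below $1/\log k$ requires $|x-\theta|<e^{-k}$. This happens for a set of $\theta$ of measure at most $(2/e)^k$. By the Borel--Cantelli lemma, for almost every $\theta$ the cost is at least $1/\log k$ in all but finitely many rounds.
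\end{proof}

\section{Conclusion}\label{sec:end}
Under Assumptions~\ref{ass:reg} and~\ref{ass:res}, a leader with no model of the follower can achieve doubly logarithmic regret with respect to the global Stackelberg cost. An unknown mismatch adds only a power of its size per round. The rate is optimal, and it fails for $C^\infty$ costs.

These results identify the achievable rate, but the enumeration of seeds can make the transient extremely long. Remark~\ref{rmk:needle} shows that some prior knowledge is needed to control it. It remains open which knowledge suffices, whether the $2^d$ points of a frame can be replaced by polynomially many, and what rate is possible under random observation noise.

\appendices
\section{Definable sets}\label{apx:omin}
An o-minimal structure on the real field is a collection of subsets of the spaces $\R^m$ that contains the semialgebraic sets and is closed under first-order definitions, and whose subsets of $\R$ are finite unions of points and intervals. The globally subanalytic sets form a polynomially bounded one \cite{vdD86}. For (F1)--(F3), see \cite{vdD86,vdD98,DM}.
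\begin{enumerate}
\item[(F1)] Finitely many definable sets and functions admit a compatible $C^m$ cell decomposition for each finite $m$. The fibers of a definable set have a uniformly bounded number of connected components, and a point can be chosen definably in each nonempty fiber. A definable set is null exactly when its interior is empty, and its boundary is always null. Definable maps between spaces of equal dimension send definable null sets to null sets. A definable function of $t$ is monotone for small $t>0$.
\item[(F2)] In a polynomially bounded structure, a positive definable function $g$ satisfies $g(t)>t^q$ for some integer $q$ and all small $t$. If $g(t)\to0$, then also $g(t)\le t^\alpha$ for some $\alpha>0$ and all small $t$.
\item[(F3)] If $g$ is bounded and globally subanalytic on some interval $(0,\delta)$, then $g(t^N)$ extends analytically to $0$ for some integer $N\ge1$.
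\item[(F4)] A bounded definable function $g$ satisfies $t^mg^{(m)}(t)\to0$ as $t\downarrow0$, for each $m\ge1$.
\end{enumerate}
To see (F4), note that $tg'(t)$ has a limit by monotonicity, and a nonzero limit would make $g$ unbounded. Iterating gives $(t\frac{d}{dt})^ig\to0$ for all $i\ge1$, and $t^mg^{(m)}$ is a linear combination of these functions.

A statement about $u\in(0,\infty)^m$ holds \emph{for nested small $u$} if it holds for all sufficiently small $u_1$, all $u_2$ sufficiently small in terms of $u_1$, and so on. This notion is preserved by finite conjunctions. It has three further properties.
\begin{enumerate}
\item[(N1)] Either a definable statement or its negation holds for nested small $u$. This follows by applying o-minimality to one variable at a time. Consequently, a definable function of nested small $u$ has a limit in $[-\infty,\infty]$.
\item[(N2)] Nested small $u$ avoid any given definable null set, by (N1) and Fubini's theorem.
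\item[(N3)] In a polynomially bounded structure, a definable statement that holds for nested small $u$ holds at $(t,t^{n_2},\dots,t^{n_m})$ for some positive integers $n_i$ and all small $t$. Indeed, once the earlier exponents are fixed, the threshold for $u_i$ can be taken to be a positive definable function of $t$, and (F2) applies.
\end{enumerate}

\section{Proof of technical results}
\subsection{Proof of Proposition~\ref{prop:curve}}\label{apx:curve}
We first find a chart in which the sections of $U$ narrow to a point at their ends. We then inscribe frames, and finally show that they can be chosen nonsingular. For $w\in\R^j$, the index $\sigma$ ranges over $\{0,1\}$ if $j\ge1$ and equals $0$ if $j=0$.

\begin{lem}\label{lem:chart}
There is a chart with the following properties:
\begin{enumerate}
\item The complement of $U\cup V$ in $\R^{1+d}$ is null, and $\inf_Uz_0=y^*$.
\item For $0\le j<d$, almost every $w\in\R^j$ with $U(w)\ne\emptyset$, and each $\sigma$, the diameter of $U(w,x)$ tends to zero as $x\to b^\sigma(w)$ with $U(w,x)\ne\emptyset$.
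\end{enumerate}
\end{lem}
\begin{proof}
Call a rational box $\cB$ \emph{admissible} if $\cZ\cap(\R\times\cB)$ is null in $\R\times\cB$ and $\inf_Uz_0=y^*$. Such a box satisfies item~1). An open rational box containing $\cR$ is admissible. Choose an admissible box of least dimension $d$. If $d=0$, we are done.

Otherwise, regard the sections $U(y)$, $y>y^*$, as subsets of $\cB$. They are nonempty and shrink as $y$ decreases. Thus $\Gamma:=\bigcap_{y>y^*}\overline{U(y)}$ is nonempty, compact, and definable.

Suppose that $\Gamma$ is infinite. Then its projection on some free coordinate contains an open interval $I$. The projection of each $U(y)$ is dense in $I$, so it misses only finitely many points of $I$. The missed sets are nested and have bounded cardinality by (F1). Hence all but finitely many $x\in I$ lie in the projection of every $U(y)$. By Fubini's theorem and o-minimality, the section of $\cZ\cap(\R\times\cB)$ at $x$ is null for all but finitely many $x$. Fixing the coordinate at a suitable rational $x$ therefore gives an admissible box of dimension $d-1$, a contradiction.

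So $\Gamma$ is finite. Intersect $\cB$ with an open rational box that contains one point of $\Gamma$ and has no other in its closure. The new box is admissible, and the compact sets $\overline{U(y)}$ now decrease to a single point. This proves item~2) for $j=0$.

For $1\le j<d$, we choose $z_j$ after $z_0,\dots,z_{j-1}$. The support function of a nonempty compact set is differentiable almost everywhere. Thus, for each $w$ with $U(w)\ne\emptyset$, almost every linear form has a unique minimizer and a unique maximizer on $\overline{U(w)}$. By Fubini's theorem, almost every form has this property for almost every such $w$. The exceptional forms make up a definable null set, which is nowhere dense. Choose a rational $z_j$ outside this set and independent of $z_1,\dots,z_{j-1}$. Uniqueness and compactness give item~2). Finally, complete the coordinates with any independent rational $z_d$.
\end{proof}

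Fix this chart. Order the inner nodes of every subtree by listing its root, then its $0$-subtree, and then its $1$-subtree. We write $\Psi=(u,0)$ if the inner components of $\Psi$ are $u$ and its leaf components vanish.

\begin{lem}\label{lem:frame}
For nested small $(\delta,u)$, there is a frame $\xi$ with $\Psi(\xi)=(u,0)$ and $\xi_\emptyset<y^*+\delta$.
\end{lem}
\begin{proof}
For $w\in\R^j$ and $u\in\R^{2^{d-j}-1}$, we define sets $W^\sigma(w;u)\subset\R$ recursively. If $j=d$, then $u$ is empty, and the set is $\{b^\sigma(w)\}$ if $U(w)\ne\emptyset$ and empty otherwise. If $j<d$, write $u=(u_0,v^0,v^1)$ and let
\[
W^\sigma(w;u):=\big\{x:\ x^1-x^0=u_0\text{ for some }x^0\in W^0((w,x);v^0),\ x^1\in W^1((w,x);v^1)\big\}.
\]
These are the possible root values of a subtree with ancestors $w$ and prescribed differences $u$. We claim that, for almost every $w\in\R^j$ with $U(w)\ne\emptyset$, each $\sigma$, and each $\delta>0$,
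\begin{equation}\label{eq:claim}
\dist\big(b^\sigma(w),W^\sigma(w;u)\big)<\delta\qquad\text{for nested small }u.
\end{equation}
The lemma is the case $j=0$. The case $j=d$ is immediate, and we proceed by downward induction.

Let $j<d$. By Fubini's theorem, almost every $w$ with $U(w)\neq\emptyset$ satisfies item~2) of Lemma~\ref{lem:chart} and has the property that the claim holds at $(w,x)$ for almost every $x$ with $U(w,x)\ne\emptyset$. Fix such a $w$. The exceptional $x$ form a definable null set, so they are finite in number. Hence there is an open interval $I$, with endpoint $b^\sigma(w)$ and length less than $\delta$, on which $U(w,x)\ne\emptyset$ and the claim holds at $(w,x)$. The width
\[
h(x):=b^1(w,x)-b^0(w,x)
\]
is positive on $I$ because $U$ is open, and it tends to zero at $b^\sigma(w)$.

For $i=0,1$, choose definably a point $g^i(x,v^i)\in W^i((w,x);v^i)$ whenever this set is nonempty, so that its distance from $b^i(w,x)$ exceeds the infimum by at most $\|v^i\|$. (If $j+1=d$, this point is $b^i(w,x)$.) Put $v:=(v^0,v^1)$ and
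\[
F(x,v):=g^1(x,v^1)-g^0(x,v^0).
\]
For each fixed $x\in I$, this is defined for nested small $v$ and has limit $h(x)$.

By cell decomposition and (N1), there are finitely many definable functions $c_1(v),\dots,c_m(v)$ with the following property for nested small $v$: on each component of their complement in $I$, the function $F(\cdot,v)$ is either undefined or continuous. Each $c_l$ has a limit by (N1). Shrink $I$, keeping the endpoint $b^\sigma(w)$, so that it contains none of these limits. This choice does not depend on $u_0$.

For every small $u_0$, there are $x_-,x_+\in I$ with $h(x_-)<u_0<h(x_+)$. For nested small $v$, we then have $F(x_-,v)<u_0<F(x_+,v)$, and no $c_l(v)$ lies on the closed segment between $x_-$ and $x_+$. The intermediate value theorem gives an $x\in I$ with $F(x,v)=u_0$. Thus $x\in W^\sigma(w;u)$, which proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
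Take a $C^2$ cell decomposition of $\R^{1+d}$ compatible with $U$ and $V$. Let $\Omega\subset\R^d$ be the union of the open cells of the induced decomposition over which $U$ is nonempty. Over each of these cells, $b^\sigma$ is one of the $C^2$ functions of the decomposition. The band adjacent to its graph on the inner side lies in $U$, since $U$ is open. The band on the outer side is open and disjoint from $U$, so it lies in $V$ by item~1) of Lemma~\ref{lem:chart}.

Call a frame \emph{regular} if all $w_\nu$ lie in $\Omega$ and $\nabla\Psi$ is invertible there. We show that, for nested small $u$, every solution of $\Psi=(u,0)$ is regular. For $d=0$ this is clear, as $\Psi(\xi)=\xi-y^*$.

For $d\ge1$, eliminate the leaves by setting $\xi_\nu=b^\sigma(w_\nu)$. The inner components of $\Psi$ become a definable map $\Phi$ from a subset of $\R^{2^d-1}$ to $\R^{2^d-1}$. Each $w_\nu$ is a coordinate projection, so the part of the domain where some $w_\nu\notin\Omega$ is null. Its image is null by (F1). On the rest of the domain $\Phi$ is $C^2$, and its critical values are null by Sard's theorem. By (N2), nested small $u$ avoid both sets. It remains to note that $\nabla\Psi$ is invertible whenever $\nabla\Phi$ is. Indeed, the inner part of a vector in the kernel of $\nabla\Psi$ lies in the kernel of $\nabla\Phi$, and it determines the leaf part linearly.

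Lemma~\ref{lem:frame}, (N3), and definable choice now give exponents $n_\nu$ and a definable curve of regular solutions $\xi(t)$ of \eqref{eq:frame} with $\xi_\emptyset(t)<y^*+t$. The curve is bounded, because its points $z_\nu(\xi(t),0)$ lie in $\overline U$. Replace $t$ by $t^N$ with $N\ge2$, and multiply the $n_\nu$ by $N$. This gives item~1). By (F3), $N$ can be chosen so that $\xi$ is analytic at $0$. This is the only use of subanalyticity beyond polynomial boundedness.

Fix a small $t$, and consider items~2) and~3) with $t^q$ replaced by $\rho\in(0,1]$. They hold for all small $\rho$. For item~2) this follows from regularity. For item~3), each $z_\nu(\xi(t),0)$ has a neighborhood contained in the graph of $b^\sigma$ and its two adjacent bands. The conditions are definable and persist when $\rho$ decreases. The supremum of the valid $\rho$ is thus a positive definable function of $t$. By (F2), it exceeds $t^q$ for some integer $q\ge2$ and all small $t$.
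\end{proof}

\subsection{Proof of Lemma~\ref{lem:vol}}\label{apx:vol}
For each $r$, the compact sets $\beta_\eps(r)$ decrease to $\beta_0(r)$ as $\eps\downarrow0$. So the bounded sets $\cX_\eps$ decrease to the null set $\cX_0$, and $\vol\cX_\eps\to0$. Let $\ell(\eps)$ be the supremum of the side lengths of axis-parallel cubes in $\cX_\eps$. This function is definable and tends to zero, so $\ell(\eps)=O(\eps^\alpha)$ for some $\alpha>0$ by (F2).

For $\delta>\ell(\eps)$, let $Y_0:=\cX_\eps$ and
\[
Y_i:=\{z:z+[0,\delta]e_i\subset Y_{i-1}\},\qquad i=1,\dots,n+1.
\]
Then $Y_{n+1}$ is empty. By (F1), a line parallel to $e_i$ meets $Y_{i-1}$ in a number of intervals that is bounded independently of the line, $\eps$, and $\delta$. Each interval loses length at most $\delta$ in passing to $Y_i$. Fubini's theorem gives $\vol(Y_{i-1}\setminus Y_i)=O(\delta)$. Summing over $i$ and letting $\delta\downarrow\ell(\eps)$ proves the lemma.\hfill$\square$

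\end{document}
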